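# Mistake Bounds Determine the Minimax Risk of Calibrated Few-shot Signals in Two-level Outcome Models

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM-enhanced adaptive designs average a language model's predictions over $B$ resampled prompts of $m$ demonstrations, and then calibrate the average with one intercept and one slope. We determine how close this procedure can come to the semiparametric efficiency bound when the language model may be any bounded rule. We consider one stratum, an unlimited demonstration pool, and population-level calibration. Conditional means lie in a class of $\pm1$-valued functions with one known record of each sign.

The answer is governed by the number $L$ of mistakes in an online game in which the learner stores $m$ examples and the adversary must respect only those examples. With $B=\infty$ and the slope clipped at $K$, the minimax calibrated risk has exact order $K^{-1/L}$ for every such class, with constants depending only on $m$. If $L=\infty$, the risk is bounded away from zero even without clipping. Hence a fixed prompt length permits vanishing efficiency loss if and only if the class has finite Littlestone dimension. For finite $B$ and $L$, no clipping, and noiseless outcomes, the risk lies between the orders $B^{-1/(1+L/\kappa)}$ and $B^{-1/(1+L)}$, where $\kappa=\frac12\log_2\min(m,L)+O(1)$. Examples show that neither exponent can be improved in general, apart from an additive term in $L/\kappa$ that depends only on $m$.

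## 1 Introduction

Li, Ruan, Wang and Wei [2026a] build few-shot predictions from a large language model (LLM) into covariate-adjusted response-adaptive randomization (CARA). Each prediction averages many short prompts. A linear calibration turns the average into a working regression, which drives both allocation and estimation. Their theory gives valid inference and shows that calibration cannot increase the allocation-relevant part of the variance. The size of the few-shot gain is left to depend on prompt quality. A sequel adds retrieval and further regressors, and again compares procedures for a given model [Li et al., 2026b].

How large could the gain be with the best possible model? Averaging removes the variance of a short prompt but leaves its bias, as is familiar from subsample aggregation [Bühlmann and Yu, 2002, Zhang et al., 2013]. One might therefore expect fixed-length prompts to leave a fixed efficiency loss. The calibration slope changes this conclusion. A model can use the magnitude of its output to give informative prompts more weight, and the fitted slope supplies the unknown normalizing constant.

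We show that the power of this mechanism is exactly that of an online learner with bounded memory. The lower bound is the main step. From any accurate rule, including one with outputs of arbitrary sign and magnitude in $[-1,1]$, we extract an online learner. Each of its mistakes multiplies the inverse calibration slope by a large factor.

Several ingredients come from earlier work. Learners that store few examples were studied by Floyd [1989], and our game is closely related to the order compression schemes of Darnstädt et al. [2016]. Our upper bound uses the exchange argument behind the sampling lemma [Gärtner and Welzl, 2001] and unbiased correction of noisy labels [Natarajan et al., 2013]. The closest precedent for removing bias by weighting is determinantal averaging for least squares [Dereziński and Mahoney, 2019]. Our lower bound uses polynomial inequalities in the manner of Nisan and Szegedy [1994], and the unknown slope plays the role of the denominator in postselection [Aaronson, 2005]. Littlestone dimension is known to characterize online learning [Littlestone, 1988] and private learning [Alon et al., 2019, Bun et al., 2020]. We know of no earlier characterization or minimax rate for calibrated resampling.

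The paper makes three contributions, all in the setting of Section 2.

1. For unlimited resampling, we find the exact minimax order in the clipping level, class by class. This identifies the shortest prompt that permits vanishing efficiency loss.
2. We show that infinite Littlestone dimension forces a risk of at least order $m^{-2}$, whatever the model, slope, or number of resamples. This order is attained for one unknown cutoff on a dense scale.
3. For finitely many resamples and noiseless outcomes, we determine the exponent up to a logarithmic factor and show that this factor is real.

## 2 Problem setup

### 2.1 Resampled and calibrated signals

Fix an arm in a trial with one stratum. The baseline record $W$ lies in a countable set $\mathcal W$, and $P$ is the law of $(W,Y)$. A *prompt rule* is a function $g(w;\mathcal S,\xi)\in[-1,1]$ of a target record $w$, a list $\mathcal S$ of $m\ge1$ demonstrations, and a random seed $\xi$. It represents the model, template, and parser together. It may be tailored to everything except $P$.

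The auxiliary signal is
$$Y^\dagger=\frac1B\sum_{b=1}^B g(W;\mathcal S_b,\xi_b),\qquad \mathcal S_b\sim P^m,$$
where all prompts and seeds are independent of each other and of the target. This is the large-pool limit of Algorithm 1 of Li et al. [2026a]. When $B=\infty$, the signal is $f_P(W)$, where $f_P(w)=\mathbb E\,g(w;\mathcal S,\xi)$.

Write $h(W)=\mathbb E(Y\mid W)$. For a clipping level $K\in[1,\infty]$, the *calibrated risk* is
$$\mathcal R(g,P)=\min_{a\in\mathbb R,\ |\omega|\le K}\Big[\mathbb E\{h(W)-a-\omega f_P(W)\}^2+\frac{\omega^2}{B}\,\mathbb E\operatorname{Var}(g\mid W)\Big].\tag{1}$$
The effective residual variance of Li et al. [2026a] equals $\mathbb E\operatorname{Var}(Y\mid W)+\mathcal R(g,P)$. Their main theory takes $K=\infty$, while their implementation and their safeguard clip the slope.

### 2.2 Outcome models

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal W}$. Each $h\in\mathcal H$ describes a subgroup with a high mean outcome, after centering and scaling. We use two families of laws.

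- $\mathcal P_0$ contains the laws with $Y=h(W)$ for some $h\in\mathcal H$.
- $\mathcal P_1\supseteq\mathcal P_0$ contains the laws with $|Y|\le2$ and $\mathbb E(Y\mid W)=h(W)$ for some $h\in\mathcal H$.

The law of $W$ is unrestricted. The minimax risks are
$$R_j=\inf_g\sup_{P\in\mathcal P_j}\mathcal R(g,P),\qquad j=0,1.$$

An *example* is a pair $z=(w,y)$ with $y=\pm1$. A set of examples is *realizable* if some $h\in\mathcal H$ agrees with all of them. Let $V$ be the VC dimension of $\mathcal H$. Its Littlestone dimension $d$ is the supremum of the depths of complete binary trees of records in which every root-to-leaf path, read as a sequence of examples, is realizable. Such trees are called *shattered*.

### 2.3 A prediction game with bounded memory

A *state* is a realizable set of at most $m$ examples. A round from state $U$ has three moves.

1. The learner announces a predictor $h_U:\mathcal W\to\{-1,1\}$.
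2. The adversary presents a *counterexample*, that is, $z=(w,y)$ with $y\ne h_U(w)$ and $U\cup\{z\}$ realizable. If none exists, the game ends without completing the round.
3. The learner moves to a state $U'\subseteq U\cup\{z\}$.

Let $\ell(U)$ be the supremum of the numbers of rounds that the adversary can force from $U$, and put $L=L_m(\mathcal H)=\ell(\emptyset)$. Appendix A checks that
$$L\ge d,\qquad L=d\ \text{ if }m\ge d,\qquad L=\infty\ \text{ if }m<V.\tag{2}$$

## 3 A rule that attains the upper bounds

Suppose that $L<\infty$, and fix $M\ge1$.

**Step 1. Scoring a prompt.** For noiseless outcomes, let $U$ be the set of demonstrations. Give it the score $v(U)=L-\ell(U)$, and let $h_U$ be an optimal announcement at $U$.

**Step 2. Weighting the prediction.** Return
$$g(w;\mathcal S)=M^{v(U)-L}h_U(w).\tag{3}$$
Return zero on prompts that are not realizable.

**Step 3. Correcting for noise.** For $\mathcal S=((W_i,Y_i))_{i\le m}$ with all $|Y_i|\le2$, return instead
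$$\tilde g(w;\mathcal S)=2^{-m}\sum_{y\in\{-1,1\}^m}\Big(\prod_{i=1}^m\frac{1+y_iY_i}{2}\Big)\,g\big(w;((W_i,y_i))_{i\le m}\big).\tag{4}$$

A prompt that errs on a new example can be exchanged for one with at least $M$ times its weight. Erring prompts therefore carry little of the total weight, and calibration divides by that total.

## 4 Efficiency loss under CARA

Let $e_s\in[\delta,1-\delta]$ be the treatment probability in stage $s$, and let $\pi_s$ be the stage fraction. Let $\sigma^2(\boldsymbol e)$ be the influence-function variance of the augmented estimator of Li et al. [2026a], with each arm calibrated as in (1). Let $\sigma^2_{\rm eff}(\boldsymbol e)$ be its value with the true regressions $\mu_t(W)=\mathbb E\{Y(t)\mid W\}$. This is the efficiency bound for that allocation [Hahn, 1998].

Define $\mathcal E$ as the infimum over prompt rules of the largest value of $\sigma^2(\boldsymbol e)-\sigma^2_{\rm eff}(\boldsymbol e)$ over trials with $|Y(t)|\le2$ and $\mu_0,\mu_1\in\mathcal H\cup\{0\}$. The policy $\boldsymbol e$ is arbitrary and may depend on the law of the trial.

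**Proposition 4.1 (Risk and efficiency).** *For all $m$, $K$, and $B$, we have $\delta R_1\le\mathcal E\le 2R_1/\delta$.*

Thus bounds on the calibrated risk transfer to the treatment effect estimator, and no choice of allocation removes the loss.

## 5 Theoretical investigation

**Assumption 5.1 (Anchors).** *The class $\mathcal H$ has at least two members, and there are records $w_+,w_-$ with $h(w_\pm)=\pm1$ for every $h\in\mathcal H$.*

The anchors give a common reference for the intercept and slope. Adjoining two such records to a class changes none of $V$, $d$, and $L$. Put $C_m=1280\,m^2(m+1)2^{m+1}$.

**Theorem 5.2 (Exact order under unlimited resampling).** *Let Assumption 5.1 hold.*

*(i) If $L<\infty$ and $B=\infty$, then for every $K\in[1,\infty]$,*
$$\frac{K^{-1/L}}{2C_m}\le R_0\le R_1\le m2^{m+2}K^{-1/L}.$$

*(ii) If $L=\infty$, then $R_0\ge1/C_m$ for all $K$ and $B$, including $K=B=\infty$.*

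*(iii) For all $B$ and $K$, we have $R_0\ge(2K)^{-1/d}/(1280m^2)$ if $d<\infty$, and $R_0\ge1/(1280m^2)$ if $d=\infty$.*

The constants do not depend on $\mathcal H$. Once $m\ge d$, the order is $K^{-1/d}$, so longer prompts cannot improve the exponent. Proposition 4.1 and (2) give the following consequence.

**Corollary 5.3 (Shortest efficient prompt).** *Let Assumption 5.1 hold and $K=B=\infty$. Then $\mathcal E=0$ if and only if $L_m(\mathcal H)<\infty$. Such an $m$ exists if and only if $d<\infty$, and the smallest one lies between $V$ and $d$.*

The fitted slope is essential here. If $\omega$ is fixed before $P$ is chosen, the worst-case risk is at least $1/(3840m^2)$ for every class satisfying Assumption 5.1 (Appendix D).

For finite $B$, the relevant constant is the dyadically rounded harmonic sum
$$\kappa_j=\sum_{i=1}^j2^{-\lceil\log_2 i\rceil}=\frac k2+\frac j{2^k},\qquad k=\lceil\log_2j\rceil.$$

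**Theorem 5.4 (Finitely many resamples).** *Let Assumption 5.1 hold, with $L<\infty$ and $K=\infty$. Put*
$$b_*=\max\{V,\ L/\kappa_{\min(m,L)}\}.$$
*For every integer $B\ge1$,*
$$\frac{B^{-1/(1+b_*)}}{2^{4m+3}C_m}\le R_0\le(4m+1)B^{-1/(1+L)},\qquad R_1\le(4m+4^m)B^{-1/(1+2L)}.$$

For fixed $m$ there is therefore a dichotomy. Either the risk decreases polynomially in $B$, or it has a positive floor.

**Remark 5.5 (Scope).** The lower bounds also hold when a fixed independent mean-zero noise is added to the outcomes, because the rule could generate that noise from its seed. They apply to any larger outcome model as well.

The upper bounds do not use anchors. For a class without anchors and with $d\ge3$, fixing the first two labels of a shattered tree to be $+1$ and $-1$ gives an anchored subclass, and lowers the depth by only two. Consequently, for an arbitrary class and $B=\infty$, there is an $m$ with $R_1\to0$ as $K\to\infty$ through finite values if and only if $d<\infty$.

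## 6 Sharpness in three examples

**Small subgroups.** Let $h$ equal $1$ on at most $n$ records of an infinite set, and adjoin anchors. Then $V=d=n$. For $m<n$ there is a positive floor. For $m\ge n$ and $K=\infty$, Theorem 5.4 gives the exact order $R_0\asymp_m B^{-1/(1+n)}$, so its upper exponent is attained.

**Nested subgroups.** Let the records be the binary strings of lengths $1,\dots,n$, together with two anchors. For each string of length $n$, one member of $\mathcal H$ equals $1$ exactly on its prefixes and on $w_+$.

**Proposition 6.1.** *For this class, $L=d=n$ for every $m$. If $K=\infty$, then*
$$R_0\le(4m+2^m)B^{-1/(1+b)},\qquad b=(n+m-1)/\kappa_m.$$

For $n\ge m$, this exponent exceeds $n/\kappa_m$ by $(m-1)/\kappa_m$, which does not depend on $n$. The coefficient $1/\kappa_m$ in Theorem 5.4 is therefore best possible. These two examples have the same $L$ when $m\ge n$, and their exponents differ when $n$ is large, since Proposition 6.1 can also be applied with only some of the demonstrations.

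**One unknown cutoff.** Let $\mathcal W=\mathbb Q\cap[0,1]$. Let $h_\theta(w)=1$ exactly when $w\ge\theta$, for $\theta\in(0,1]$.

**Proposition 6.2.** *For this class and $K=B=\infty$,*
$$\frac1{1280m^2}\le R_0\le R_1\le\frac8{(m+1)^2}.$$

This class has VC dimension one, yet no fixed prompt length makes the loss vanish.

## 7 Discussion

For two-level outcome models, the reach of resampling and calibration is set by a mistake bound. A richer class, such as all subgroups of $n$ records, can permit vanishing loss while a single unknown cutoff does not. Clipping the slope also has a precise cost, because it limits the weight that informative prompts can receive.

The results have several limitations. They concern population calibration and an unlimited pool, so they do not include the error of estimating a large slope from a finite trial. The constants grow exponentially in $m$ except in Theorem 5.2(iii) and Proposition 6.2, and they are not numerically informative at small $B$. The attaining rules are mathematical constructions, and we make no claim that an existing LLM implements them. Target-dependent retrieval and calibration on several signals, as in Li et al. [2026b], fall outside the model. Finally, the exponent in $K$ is determined for every anchored class, whereas the exponent in $B$ is in general only bracketed.

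# Technical appendices

## A Properties of the game

The adversary can force $j+1$ rounds from $U$ exactly when every predictor has a counterexample $z$ such that $\ell(U')\ge j$ for all states $U'\subseteq U\cup\{z\}$. This has two consequences.

- If $U\subseteq\tilde U$, then $\ell(\tilde U)\le\ell(U)$. Indeed, a counterexample that witnesses the condition at $\tilde U$ also witnesses it at $U$.
- If $\ell(U)<\infty$, there is a predictor $h_U$ for which every counterexample admits a move with $\ell(U')\le\ell(U)-1$.

We now verify (2). The adversary can descend a shattered tree, always contradicting the prediction, so $L\ge d$.

If $m\ge d$, the learner stores every counterexample. At each record it predicts the label whose consistent subclass has the larger Littlestone dimension. Each counterexample lowers that dimension, so there are at most $d$ rounds [Littlestone, 1988].

If $m<V$, a shattered set of $m+1$ records always contains an unstored record. The adversary can contradict the prediction there in every round, so $L=\infty$.

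## B Proofs of the upper bounds

Call a bounded function $v\ge0$ on states a *score* if it is nondecreasing under inclusion and has the following property. For suitable predictors $h_U$, every counterexample at $U$ admits a move with $v(U')\ge v(U)+1$. By Appendix A, $v=L-\ell$ is a score with values in $[0,L]$.

**Lemma B.1.** *Let $v\le\bar v$ be a score, $M\ge1$, and $K\ge M^{\bar v}$. For $P\in\mathcal P_0$, let $U$ be the set of $m$ independent draws from $P$. The rule $g=M^{v(U)-\bar v}h_U(w)$ satisfies*
$$\mathcal R(g,P)\le\frac{4m}M+\frac{\mathbb EM^{2v(U)}}{B\,\{\mathbb EM^{v(U)}\}^2}.$$

*Proof.* Draw $Z_1,\dots,Z_{m+1}$ independently from $P$. Let $U_i$ be the set formed by all draws except the $i$th, and put $U=U_{m+1}$.

If $h_U$ errs on $Z_{m+1}$, some state formed from these draws has score at least $v(U)+1$. It has at most $m$ elements, so it lies in some $U_i$. By monotonicity, $v(U_i)\ge v(U)+1$, and therefore $i\le m$. Thus
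$$M^{v(U)}\mathbf 1\{h_U\text{ errs on }Z_{m+1}\}\le M^{-1}\sum_{i=1}^mM^{v(U_i)}.$$

Put $\bar c=\mathbb EM^{v(U)}\ge1$ and
$$q(w)=\mathbb E\big[M^{v(U)}\mathbf 1\{h_U(w)\ne h(w)\}\big]/\bar c\in[0,1].$$
Taking expectations gives $\mathbb Eq(W)\le m/M$.

In (1), choose $a=0$ and $\omega=M^{\bar v}/\bar c\le K$. Then $\omega f_P=h(1-2q)$, so the first term is $4\mathbb Eq^2\le4m/M$. The second is at most $\mathbb EM^{2v(U)}/(B\bar c^2)$. ∎

Take $v=L-\ell$. Since $\mathbb EM^{2v}\le M^L\bar c\le M^L\bar c^2$, we obtain $R_0\le4m/M+M^L/B$ whenever $K\ge M^L$.

Now let $P\in\mathcal P_1$. Since $\sum_{y=\pm1}|1+yY|/2=\max(1,|Y|)\le2$, the rule (4) takes values in $[-1,1]$. Given the records, the product in (4) has expectation $\prod_i\mathbf 1\{y_i=h(W_i)\}$. The mean of $\tilde g$ is therefore $2^{-m}$ times the noiseless mean of $g$. Multiplying the slope by $2^m$ gives
$$R_1\le4m/M+4^mM^{2L}/B\qquad\text{whenever }K\ge2^mM^L.$$

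For Theorem 5.2(i), take $M=(K/2^m)^{1/L}$, or let $M\to\infty$ if $K=\infty$. If $K<2^m$, the claim follows from $R_1\le1$. For Theorem 5.4, take $M=B^{1/(1+L)}$ for $R_0$ and $M=B^{1/(1+2L)}$ for $R_1$.

## C From an accurate rule to an online learner

All the lower bounds are trivial if $R_0\ge1/8$. Throughout Appendices C–E, we therefore fix $\varepsilon\le1/8$ and a rule $g$ with $\mathcal R(g,P)<\varepsilon$ for all $P\in\mathcal P_0$. It suffices to bound $\varepsilon$ from below.

Let $z_\pm=(w_\pm,\pm1)$. For a finitely supported law $Q$ on examples with realizable support, put
$$P_Q=\tfrac14\delta_{z_+}+\tfrac14\delta_{z_-}+\tfrac12Q\in\mathcal P_0,\qquad f_Q=f_{P_Q}.$$
Write $w_y$ for the anchor with label $y$. For $z=(w,y)$, define
$$G=\tfrac12\{g(w_+;\mathcal S,\xi)-g(w_-;\mathcal S,\xi)\},\qquad c(Q)=\mathbb E_{P_Q}G,\qquad r_z(Q)=y\{f_Q(w_y)-f_Q(w)\}.$$
Both $c$ and $r_z$ are polynomials of degree at most $m$ in the masses of $Q$.

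**Lemma C.1 (The inverse slope).** *After replacing $g$ by $-g$ if necessary, every such $Q$ satisfies:*

*(a) $0<c(Q)\le1$ and $c(Q)\ge1/(2K)$;*

*(b) $Q(z)\,r_z(Q)^2\le64\varepsilon\,c(Q)^2$ for every $z$;*

*(c) $\mathbb E_{P_Q}G^2\le(1+8\varepsilon B)\,c(Q)^2$ if $B<\infty$.*

*Proof.* Let $(a,\omega)$ minimize (1) at $P_Q$, and put $\nu=h-a-\omega f_Q$. Each anchor has mass at least $1/4$, so $\nu(w_+)^2+\nu(w_-)^2\le4\varepsilon\le1/2$. Hence
$$\omega\,c(Q)=1-\tfrac12\{\nu(w_+)-\nu(w_-)\}\in[1/2,3/2].\tag{5}$$
In particular, $c$ never vanishes. It is continuous on the segment from $Q$ to $\delta_{z_+}$, so its sign does not depend on $Q$. We take it positive. Then $1/\omega\le2c(Q)$, and (a) follows from $\omega\le K$ and $|G|\le1$.

If $Q(z)>0$, then $\nu(w)^2\le2\varepsilon/Q(z)$ and $\nu(w_y)^2\le4\varepsilon$. Therefore
$$\omega|r_z(Q)|=|\nu(w)-\nu(w_y)|\le4\sqrt{\varepsilon/Q(z)},$$
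which gives (b).

The second term of (1) shows that the variances of $g$ at the two anchors sum to at most $4\varepsilon B/\omega^2$. Thus $\operatorname{Var}G\le2\varepsilon B/\omega^2\le8\varepsilon Bc(Q)^2$, which gives (c). ∎

Let $h_Q(w)$ be a label $y$ minimizing $r_{(w,y)}(Q)$. Since $r_{(w,1)}+r_{(w,-1)}=2c$,
$$y\ne h_Q(w)\quad\Longrightarrow\quad r_{(w,y)}(Q)\ge c(Q).\tag{6}$$

We use two classical inequalities for a real polynomial $p$ of degree at most $n$ [Borwein and Erdélyi, 1995, Section 5.1]. Markov's inequality states that $\max_{[0,1]}|p'|\le2n^2\max_{[0,1]}|p|$. Schur's inequality states that $\max_{[-1,1]}|p|\le(n+1)\max_{[-1,1]}|p(x)|\sqrt{1-x^2}$.

**Lemma C.2 (Growth after a mistake).** *Let $c$ and $r$ be polynomials of degree at most $m$, and let $\eta>0$. Suppose that $r(0)\ge c(0)$, and that $c(t)>0$ and $t\,r(t)^2\le\eta\,c(t)^2$ on $[0,1]$. Then*
$$\max_{[0,1]}c\ge\frac{c(0)}{20m^2\eta}.$$

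*Proof.* Write $c_{\max}$ for the maximum. If $(2m+1)^2\eta>1$, then $20m^2\eta>1$ and the claim is immediate.

Otherwise, Schur's inequality applied to $r(1-x^2)$ gives $|r|\le(2m+1)\sqrt\eta\,c_{\max}\le c_{\max}$ on $[0,1]$. Markov's inequality applied to $r$ and to $c-c_{\max}/2$ gives $|r'|\le2m^2c_{\max}$ and $|c'|\le m^2c_{\max}$.

At $t=4\eta\le1$, the hypothesis gives $r(t)\le c(t)/2$. Hence
$$c(0)-8m^2\eta\,c_{\max}\le r(4\eta)\le\tfrac12c(0)+2m^2\eta\,c_{\max}.$$
Rearranging proves the claim. ∎

We next define a potential on sets of examples. For a realizable set $U$ with $|U|\le m+1$ and $x\in[0,1]^U$, let $Q_x$ put mass $x_z/(m+1)$ on each $z\in U$ and the remaining mass on $z_+$. Write $c(x)=c(Q_x)$. For $A\subseteq U$, let $x_A$ agree with $x$ on $A$ and vanish elsewhere.

For $\tau\in(0,1]$, define
$$\Phi_\tau(U)=\max_{x\in[0,\tau]^U}c(x),\qquad c_0=\Phi_\tau(\emptyset)=c(\delta_{z_+})>0.$$
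This potential is nondecreasing under inclusion. At a state $U$, the learner announces $h_{Q_x}$ for a maximizer $x$.

**Lemma C.3 (Progress with bounded memory).** *Every counterexample to this announcement admits a move $U'$ with*
$$\Phi_\tau(U')\ge\frac{\tau}{C_m\varepsilon}\,\Phi_\tau(U).$$
*Consequently, for every integer $j\le L$, some state $U$ satisfies*
$$\Phi_\tau(U)\ge\Big(\frac\tau{C_m\varepsilon}\Big)^jc_0.\tag{7}$$

*Proof.* Let $z$ be the counterexample and put $F=U\cup\{z\}$. Set $x_z=0$ if $z\notin U$. Replace $x_z$ by $x_z+t(\tau-x_z)$ for $t\in[0,1]$, leaving the other coordinates fixed.

Along this segment the mass of $z$ is at least $t\tau/(m+1)$. By (6) and Lemma C.1(b), Lemma C.2 applies with $\eta=64(m+1)\varepsilon/\tau$. It gives
$$\Phi_\tau(F)\ge\frac{\tau\,\Phi_\tau(U)}{1280m^2(m+1)\varepsilon}.$$

If $|F|\le m$, take $U'=F$. If $|F|=m+1$, no monomial of $c$ involves all the variables. Thus, for every $x\in[0,\tau]^F$,
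$$\sum_{A\subseteq F}(-1)^{|A|}c(x_A)=0.$$
It follows that $\Phi_\tau(F)\le2^{m+1}\max_{A\subsetneq F}\Phi_\tau(A)$. Take $U'$ to be a maximizing $A$.

Finally, the adversary can force $j$ rounds against this learner from the empty state, which proves (7). ∎

## D Lower bounds in Theorem 5.2

Take $\tau=1$ in (7). Since $\Phi_1\le1$, we obtain $\varepsilon\ge c_0^{1/j}/C_m$ for every positive integer $j\le L$. If $L<\infty$, take $j=L$ and use $c_0\ge1/(2K)$. This proves (i). If $L=\infty$, let $j\to\infty$ with $g$ fixed. This proves (ii).

For (iii), start with $Q=\delta_{z_+}$ at the root of a shattered tree of depth $j$. At a node $w$, take $z=(w,-h_Q(w))$ and consider the segment $(1-t)Q+t\delta_z$. Its support is realizable, because it consists of $z_+$ and examples on a path of the tree.

Lemma C.2 applies with $\eta=64\varepsilon$. Replace $Q$ by a point of the segment at which $c$ has been multiplied by at least $1/(1280m^2\varepsilon)$, and follow the edge labelled by $z$. After $j$ steps,
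$$1\ge c_0\,(1280m^2\varepsilon)^{-j}.$$
Take $j=d$, or let $j\to\infty$ if $d=\infty$. ∎

If $\omega$ does not depend on $P$, then (5) confines all values of $c$ within a factor of three of one another. One step of the last argument then gives $1280m^2\varepsilon\ge1/3$. This proves the statement after Corollary 5.3.

## E Lower bound in Theorem 5.4

Put $D=1+8\varepsilon B$ and $D'=8^mD$.

**Step 1. The variance limits the growth of the potential.** Fix $\tau$, a state $U$, and a maximizer $x$ for $\Phi_\tau(U)$. For $s\in[0,1]$, let $P_s$ be the law $P_Q$ with $Q=Q_{sx/\tau}$. Then $P_s=(1-s)P_0+sP_1$.

Generate each demonstration by first choosing one of these two components. Let $\gamma_i$ be the conditional mean of $G$ given that exactly $i$ demonstrations come from $P_1$. It does not depend on $s$, and $\gamma_0=c_0$. Define
$$\Gamma(s)=\max_{0\le i\le m}|\gamma_i|s^i.$$
Then $0<\mathbb E_{P_s}G\le2^m\Gamma(s)$. In particular, $\Phi_\tau(U)\le2^m\Gamma(\tau)$.

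Jensen's inequality and Lemma C.1(c) give
$$\sum_{i=0}^m\binom mi s^i(1-s)^{m-i}\gamma_i^2\le4^mD\,\Gamma(s)^2.$$
For $s\le1/2$, the left side is at least $2^{-m}\Gamma(\sqrt s)^2$. For $s>1/2$, we have directly $\Gamma(\sqrt s)^2\le s^{-m}\Gamma(s)^2\le2^m\Gamma(s)^2$. In both cases,
$$\Gamma(\sqrt s)\le\sqrt{D'}\,\Gamma(s).\tag{8}$$

If $0<s<1/D'$ and the maximum defining $\Gamma(s)$ were attained at some $i\ge1$, then $\Gamma(\sqrt s)\ge s^{-1/2}\Gamma(s)$, contradicting (8). By continuity, $\Gamma(1/D')=c_0$. Iterating (8) gives
$$\Gamma(s_k)\le(D')^{k/2}c_0,\qquad s_k=(D')^{-2^{-k}},\qquad k=0,1,\dots.\tag{9}$$

**Step 2. Comparison with the mistake bound.** Put $J=\min(m,L)$ and $k=\lceil\log_2J\rceil$. We apply Step 1 to the state in (7) with $j=L$.

If $L\le m$, choose $\tau=s_k$. Then (9) gives $\{s_k/(C_m\varepsilon)\}^L\le2^m(D')^{k/2}$.

If $L>m$, choose $\tau=1$. Then (9) and $\Gamma(1)\le s_k^{-m}\Gamma(s_k)$ give $(C_m\varepsilon)^{-L}\le2^ms_k^{-m}(D')^{k/2}$.

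In either case,
$$(C_m\varepsilon)^{-L}\le2^m(D')^{k/2+J2^{-k}}=2^m(D')^{\kappa_J}.$$
Since $1\le\kappa_J\le L$, it follows that
$$D\ge(16^mC_m\varepsilon)^{-L/\kappa_J}.\tag{10}$$

**Step 3. Comparison with the VC dimension.** By (2), $1\le V\le m$. Suppose that $\tau:=2^{m+1}C_m\varepsilon\le1$, and fix a shattered set of $V$ records. It contains no anchor.

Among all states that label $V-1$ of these records, choose $U$ to maximize $\Phi_\tau(U)$. Label the remaining record against the learner's announcement, and let $F$ be the resulting set of $V$ examples. Lemma C.3 and monotonicity give
$$\Phi_\tau(F)\ge2^{m+1}\Phi_\tau(U)\ge2^{m+1}\Phi_\tau(A)\qquad\text{for every }A\subsetneq F.$$
At a maximizer $x$ for $F$, we therefore have
$$\sum_{A\subseteq F}(-1)^{|F\setminus A|}c(x_A)\ge c(x)/2.\tag{11}$$

Draw a prompt $\mathcal S$ from $P_{Q_x}$. Form $\mathcal S_A$ by replacing each demonstration in $F\setminus A$ with $z_+$. Then $\mathcal S_A$ is a prompt from $P_{Q_{x_A}}$, so the left side of (11) is the expectation of
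$$\sum_{A\subseteq F}(-1)^{|F\setminus A|}G(\mathcal S_A,\xi).$$
This sum vanishes unless every element of $F$ occurs in $\mathcal S$. That event has probability at most $\{m\tau/(2m+2)\}^V\le\tau^V$.

By Cauchy–Schwarz, Lemma C.1(c), and $c(x_A)\le c(x)$, the expectation is at most $2^V\tau^{V/2}\sqrt D\,c(x)$. Comparing with (11) gives
$$D\ge4^{-V-1}\tau^{-V}\ge(2^{m+5}C_m\varepsilon)^{-V}.\tag{12}$$

**Step 4. Conclusion.** Put $C'=2^{4m+2}C_m$. If $C'\varepsilon>1/2$, the claimed bound holds. Otherwise Step 3 applies, and (10) and (12) give
$$1+8\varepsilon B\ge(C'\varepsilon)^{-b_*}\ge2.$$
Hence $B\ge(C'\varepsilon)^{-b_*}/(16\varepsilon)\ge(C'\varepsilon)^{-1-b_*}$. In both cases, $\varepsilon\ge B^{-1/(1+b_*)}/(2C')$. ∎

## F Proofs for the examples

### F.1 Proof of Proposition 6.1

Starting from the empty string $u$, query $u0$. Continue from $u0$ if its label is $1$, and from $u1$ otherwise. This gives a shattered tree of depth $n$.

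Let $h_U$ equal $1$ exactly on $w_+$ and on the prefixes of the longest positive string in $U$. Every counterexample is a longer positive string. Storing only the last counterexample ends the game within $n$ rounds, so $L=d=n$.

**The score.** Put $\alpha_i=2^{-\lceil\log_2i\rceil}$. For a state $U$, take the lengths of its positive strings and adjoin $0,-1,\dots,1-m$. Let $\lambda_1>\dots>\lambda_m$ be the $m$ largest elements of this set, and define
$$v(U)=\kappa_m^{-1}\sum_{i=1}^m\alpha_i(\lambda_i+i-1)\in[0,n].$$
This function is nondecreasing under inclusion. A counterexample inserts a new largest element, so each of the top $m$ entries increases by at least one. Keeping the strings that realize these entries increases $v$ by at least one. Thus $v$ is a score.

**A splitting inequality.** Put $N_l(U)=\#\{i:\lambda_i\ge l\}$ and $\kappa_0=0$. Up to an additive constant independent of $U$,
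$$\kappa_mv(U)=\sum_{l=2-m}^n\kappa_{N_l(U)}.$$
Let $A$ contain the positive strings of $U$ whose lengths are the $\lambda_i$ with odd $i$, and let $A'$ contain those with even $i$. Then $N_l(A)\ge\lceil N_l(U)/2\rceil$ and $N_l(A')\ge\lfloor N_l(U)/2\rfloor$.

For $j\ge1$, we have $\kappa_{2j}=\kappa_j+1/2$ and $2\kappa_{2j+1}=\kappa_{2j}+\kappa_{2j+2}$. Together with $\kappa_1=1$, these give
$$2\kappa_N-\kappa_{\lceil N/2\rceil}-\kappa_{\lfloor N/2\rfloor}=1\qquad(N\ge1).$$
The expression vanishes for $N=0$. Summing over the $n+m-1$ levels yields
$$2v(U)\le b+v(A)+v(A').$$

**The variance.** For $I\subseteq\{1,\dots,m\}$, let $U_I$ be the set of demonstrations in the positions $I$. Since $A$ and $A'$ are disjoint, some $I$ has $A\subseteq U_I$ and $A'\subseteq U_{I^c}$. Independence and monotonicity give
$$\mathbb EM^{2v(U)}\le M^b\sum_I\mathbb EM^{v(U_I)}\;\mathbb EM^{v(U_{I^c})}\le2^mM^b\{\mathbb EM^{v(U)}\}^2.$$
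Apply Lemma B.1 with $M=B^{1/(1+b)}$. ∎

### F.2 Proof of Proposition 6.2

The records $0$ and $1$ are anchors, and bisection gives $d=\infty$. The lower bound is Theorem 5.2(iii).

For the upper bound, define the Fejér polynomial $p$ of degree $m$ by
$$p(\sin^2\phi)=\Big\{\frac{\sin((m+1)\phi)}{(m+1)\sin\phi}\Big\}^2.$$
It satisfies $p(0)=1$ and $0\le p(t)\le\min\{1,(m+1)^{-2}t^{-1}\}$ on $(0,1]$. Expanding in the Bernstein basis gives numbers $\beta_0,\dots,\beta_m$ with $\mathbb E\beta_N=1-2p(t)$ for $N\sim\mathrm{Bin}(m,t)$.

For noiseless outcomes, let $N$ count the positive demonstrations whose records are at most $w$. Return $\beta_N/\max_i|\beta_i|$, and use the slope $\max_i|\beta_i|$. The error is zero for $w<\theta$. For $w\ge\theta$ it is $2p(F(w))$, where $F(w)=\Pr(\theta\le W\le w)$.

Since $\Pr\{W\ge\theta,\ F(W)\le u\}\le u$, the risk is at most
$$4\int_0^1\min\{1,(m+1)^{-4}u^{-2}\}\,du\le\frac8{(m+1)^2}.$$
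The transformation (4) gives the same bound on $\mathcal P_1$, because $K=B=\infty$. ∎

## G Proof of Proposition 4.1

Let $T$ be the treatment indicator. Let $\Delta_t=\mu_t(W)-a_t-\omega_tY^\dagger(t)$ be the error of the calibrated working regression in arm $t$. Then $\mathbb E\Delta_t^2$ is the calibrated risk of that arm.

In a stage with treatment probability $e$, the influence function equals the efficient one plus
$$(T-e)\Big\{\frac{\Delta_1}e+\frac{\Delta_0}{1-e}\Big\}.$$
These two parts are uncorrelated. Indeed, $T$ is independent of the record, signals, and potential outcomes, and $Y(t)-\mu_t(W)$ has mean zero given the record and signals. Therefore
$$\sigma^2(\boldsymbol e)-\sigma^2_{\rm eff}(\boldsymbol e)=\sum_s\pi_s\,\mathbb E\Big(\sqrt{\tfrac{1-e_s}{e_s}}\,\Delta_1+\sqrt{\tfrac{e_s}{1-e_s}}\,\Delta_0\Big)^2.$$

By Cauchy–Schwarz, this is at most $(\mathbb E\Delta_0^2+\mathbb E\Delta_1^2)/\delta$. An arm with $\mu_t=0$ has zero calibrated risk. Using a nearly minimax rule in both arms gives the upper bound.

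For the lower bound, give arm 1 any law in $\mathcal P_1$ and let $Y(0)$ be an independent random sign. Then $\Delta_0=0$, and the displayed difference is at least $\delta\,\mathbb E\Delta_1^2$ for every policy. Taking the supremum over $\mathcal P_1$ and the infimum over rules completes the proof. ∎
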